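# Global convergence of Landweber iteration in Hilbert scales for a class of semilinear backward heat and Cauchy problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that Landweber iteration in a Hilbert scale converges from every initial guess for a class of nonlinear, exponentially ill-posed problems. The main application is the recovery of the initial state of a system $\partial_t v=q\Delta v+f(v)$ from its complete final state, on a bounded Lipschitz domain of any dimension and over any time horizon. We assume that $f'$ is bounded and Lipschitz and that $f'(\zeta)\zeta-f(\zeta)=o(|\zeta|)$ at infinity. No smallness is required, and every $C^2$ nonlinearity satisfies these conditions once it is cut off for large arguments. With the usual descent step size, a preconditioner $L^{-2s}$ with $s>-1$, and the discrepancy principle, the iteration is a regularization method for all $L^2$ solutions. It attains the optimal rate $|\log\delta|^{-u/2}$ if the initial error has smoothness $0<u<2+2s$. The tangential cone and range invariance conditions can fail for these problems in every neighborhood of the solution. We replace them by a cone condition that holds only asymptotically in frequency. A second application is a Cauchy problem in a cylinder for $\Delta v=f(v)$, with $f'$ nonnegative, bounded and Lipschitz.

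## 1 Introduction

Let $F:\mathcal X\to\mathcal Y$ be a nonlinear operator between real Hilbert spaces. We want to approximate a solution $x^\dagger$ of the ill-posed equation

$$F(x)=y \tag{1.1}$$

from data with $\|y^\delta-y\|\le\delta$. Let $L\ge I$ be selfadjoint in $\mathcal X$, and let $(\mathcal X_r)$ be the Hilbert scale with norms $\|x\|_r=\|L^rx\|$. Landweber iteration in $\mathcal X_s$, with step size $\omega>0$, is

$$x_{k+1}^\delta=x_k^\delta+\omega L^{-2s}F'(x_k^\delta)^*(y^\delta-F(x_k^\delta)),\qquad x_0^\delta=x_0. \tag{1.2}$$

For a fixed $\tau>1$ it is stopped at the first index $k_*$ with

$$\|F(x_{k_*}^\delta)-y^\delta\|<\tau\delta. \tag{1.3}$$

In particular, $k_*=\infty$ for exact data.

The standard convergence theory of (1.2) is local. For $s=0$, Hanke, Neubauer and Scherzer [8] use the tangential cone condition

$$\|F(\tilde x)-F(x)-F'(x)(\tilde x-x)\|\le\eta\|F(\tilde x)-F(x)\|,\qquad \eta<1/2, \tag{1.4}$$

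near the solution, and they obtain rates from a factorization $F'(x)=R_xF'(x^\dagger)$. Neubauer [17] treated Hilbert scales. Egger and Neubauer [6] showed that a negative $s$ preconditions the iteration, and that a one-sided bound $\|F'(x^\dagger)d\|\le\overline m\|d\|_{-a}$ can replace the usual norm equivalence. They also observed numerically that preconditioning helps for the linear backward heat equation [6, Example 4.2], although their source conditions fail there for solutions of merely finite smoothness.

Other local results give logarithmic rates under affinely invariant conditions [5], or rely on Hölder stability [4] or on weaker cone conditions [11]. The opposite factorization $F'(x)=F'(x_0)R_x$ yields convergence of variational and Newton type methods for problems with boundary data [10]. Recent rate results for accelerated Landweber iteration still assume the factorization of [8]; see [7].

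Here we show that (1.2) converges *globally* for a nonlinear version of the example in [6]. The unknown is the initial state in

$$\partial_tv=q\Delta v+f(v),\qquad v(0)=x,\qquad F(x)=v(1). \tag{1.5}$$

This is the simplest form of variational data assimilation [14]. The problem is exponentially ill-posed, the least squares functional is in general not convex, and (1.4) and both factorizations can fail (Example 4.2). Suppose that $f'$ is bounded and Lipschitz and that $f'(\zeta)\zeta-f(\zeta)=o(|\zeta|)$. We prove convergence for all $x_0,x^\dagger\in L^2$, all $s>-1$, and the usual descent step sizes. If $x_0-x^\dagger\in\mathcal X_u$ with $0<u<2+2s$, then

$$\|x^\delta_{k_*}-x^\dagger\|=O(|\log\delta|^{-u/2}),\qquad k_*=O(\delta^{-2}|\log\delta|^{s-u}).$$

No method has a better worst case error rate. A negative $s$ improves the bound on the number of iterations by a power of $|\log\delta|$.

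Backward semilinear equations have been regularized by spectral truncation [16] and by global minimizers of Tikhonov functionals [9]. Klibanov [12] obtains globally convergent gradient methods by replacing the least squares functional with a Carleman weighted functional of the whole space-time solution. We are not aware of an earlier global convergence result for Landweber iteration itself applied to (1.5) with nonlinear $f$.

The mechanism is as follows. An error at a high spectral level $\mu$ decays in time like $e^{-\mu t}$. Linearization is relatively accurate while the error is very large, by the condition at infinity, and again once it is very small. The passage between these regimes takes a time of order $\mu^{-1}\log\mu$, whatever the initial amplitude. This gives a cone condition on all of $\mathcal X$ whose constant tends to zero as $\mu\to\infty$.

To exploit it, we combine the familiar Lyapunov function $\|x_k-x^\dagger\|^2+\omega k\|F(x_k)-y\|^2$ of convex optimization (see [2]) with a weight that moves through the spectrum, in the spirit of Alinhac's ghost weight [1]. The parabolic estimates use convex exponential weights in time, as in classical proofs of backward uniqueness [13].

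Section 2 contains the general conditions and the convergence theorem. Section 3 verifies the conditions for (1.5) and proves optimality of the rate. Section 4 gives examples, including an elliptic Cauchy problem.

## 2 Nonlinear Problems

Put $A=L^2$. Throughout, we fix

$$s>-1,\qquad \sigma:=\max\{-s,0\},\qquad \tfrac12<\theta<\theta_1<1-\tfrac\sigma2 .$$

For $\mu\ge1$, let $Q_\mu$ be the spectral projector of $A$ for $[\mu,\infty)$, let $P_\mu=I-Q_\mu$, and set

$$\rho_\mu(\lambda):=\min\{\mu,\,1+\lambda-\mu\},\qquad\lambda\ge\mu .$$

At level $\mu$ we measure errors and backprojections by

$$b_\mu(x):=\|\rho_\mu(A)^{-\theta}Q_\mu(x-x^\dagger)\|+e^{\mu}\|F(x)-y\|,$$

$$N_\mu(x,p):=\mu^{s/2}\|F'(x)^*p\|_{-s}+e^{-\mu}\|p\|.$$

**Assumption 2.1** *There is $\mu_*\ge1$ such that the following hold for all $x,d\in\mathcal X$, $p\in\mathcal Y$ and $\mu\ge\mu_*$, with constants independent of $x,d,p,\mu$.*

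(G1) *$F$ is Fréchet differentiable on $\mathcal X$, and $F(x^\dagger)=y$.*

(G2) *$\|F'(x)d\|\le\overline m\|d\|_{-\sigma}$ and $\|F(x+d)-F(x)-F'(x)d\|\le\frac\ell2\|d\|_{-\sigma}^2$, where $\overline m>0$.*

(G3) *For each $\gamma\in[0,1)$, $\;\|(A/\mu)^\gamma\rho_\mu(A)^{\theta_1}Q_\mu F'(x)^*p\|\le c_\gamma N_\mu(x,p)$.*

(G4) *$\|P_\mu(x-x^\dagger)\|\le c\,b_\mu(x)$.*

(G5) *There is a function $\eta$ with $\eta(\mu)\to0$ as $\mu\to\infty$ such that*
$$|\langle F(x)-y-F'(x)(x-x^\dagger),p\rangle|\le\eta(\mu)\,b_\mu(x)\,N_\mu(x,p).$$

**Remark 2.2** The first part of (G2) is a one-sided bound as in [6], and it makes $N_\mu$ finite. Conditions (G3) and (G4) are an inverse inequality and a stability estimate, both modeled on $F=e^{-A}$. Since $b_\mu N_\mu\ge\|F(x)-y\|\,\|p\|$, the inequality in (G5) is, for fixed $\mu$, weaker than a tangential cone condition with constant $\eta(\mu)$. It also admits remainders in the range of $F'(x)$ that are much larger than the residual.

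We use the standard step size restriction for descent,

$$\omega\big(\overline m^2+\ell\,\|F(x_0)-y^\delta\|\big)\le1. \tag{2.1}$$

Given $u>0$, call $\varphi:[1,\infty)\to[1,\infty)$ a *weight of order $u$* if $\varphi(1)=1$, $\varphi$ is nondecreasing, and $\varphi(\lambda)\lambda^{-u/2}$ is nonincreasing. In this section, $C$ depends only on $s,u,\tau$ and the quantities in Assumption 2.1. It does not depend on $x_0,\omega,\delta$ or $\varphi$.

**Proposition 2.3** *Let Assumption 2.1 and (2.1) hold, and let $0<u<2+2s$. Then (1.2) is well defined in $\mathcal X$. There are numbers $\mu_k\ge\mu_*$ with*

$$\mu_k^se^{2\mu_k}\ge\omega k/2 \tag{2.2}$$

*such that, for every weight $\varphi$ of order $u$ with $\|\varphi(A)(x_0-x^\dagger)\|\le M$,*

$$\|\varphi(A)(x_k^\delta-x^\dagger)\|\le CM,\qquad 0\le k\le k_*, \tag{2.3}$$

$$\|x_k^\delta-x^\dagger\|+e^{\mu_k}\|F(x_k^\delta)-y^\delta\|\le CM/\varphi(\mu_k),\qquad 0\le k<k_*. \tag{2.4}$$

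We prove this in the appendix. Note that $M$ need not be small.

**Theorem 2.4** *Let Assumption 2.1 hold, let $\tau>1$, let $x_0\in\mathcal X$ be arbitrary, and let $\omega$ satisfy (2.1).*

*(i) For exact data, $x_k\to x^\dagger$. For $\delta>0$, the index $k_*$ is finite, and $x_{k_*}^\delta\to x^\dagger$ as $\delta\to0$.*

*(ii) Suppose that $\|x_0-x^\dagger\|_u\le M$ with $0<u<2+2s$. For exact data,*

$$\|x_k-x^\dagger\|\le CM(\log(2+\omega k))^{-u/2}.$$

*For $0<\delta\le M/2$,*

$$\|x_{k_*}^\delta-x^\dagger\|\le CM\Big(\log\frac M\delta\Big)^{-u/2},\qquad k_*\le1+\frac C\omega\Big(\frac M\delta\Big)^2\Big(\log\frac M\delta\Big)^{s-u}. \tag{2.5}$$

**Proof** By (2.2), $\mu_k\ge C^{-1}\log(2+\omega k)$. Hence (2.4) with $\varphi=1$ shows that $k_*<\infty$ if $\delta>0$. By (G4), (1.3) and (2.3),

$$\|x^\delta_{k_*}-x^\dagger\|\le C\big(M/\varphi(\mu)+e^\mu\delta\big)\qquad\text{for all }\mu\ge\mu_*. \tag{2.6}$$

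(i) Every element satisfies some source condition (cf. [15]). Explicitly, fix $u\in(0,2+2s)$ and choose $\lambda_j\ge2^{j/u}$ with
$$\|\min\{1,(A/\lambda_j)^{u/2}\}(x_0-x^\dagger)\|^2\le2^{-j}.$$
After normalization, $\varphi(\lambda)^2=\sum_{j\ge1}\min\{1,(\lambda/\lambda_j)^u\}$ defines an unbounded weight of order $u$ with $M<\infty$. Now (2.4) and (2.6) give the assertions.

(ii) Take $\varphi(\lambda)=\lambda^{u/2}$. The error bounds follow from (2.4), and from (2.6) with $\mu=\mu_*+\frac12\log(M/\delta)$.

If $k_*\ge1$, put $\mu=\mu_{k_*-1}$. By (2.4), $\mu^ue^{2\mu}\le C(M/\delta)^2$. If $\mu\le\frac12\log(M/\delta)$, then $\mu^se^{2\mu}\le C(M/\delta)^{3/2}$. Otherwise $\mu$ is comparable to $\log(M/\delta)$, and $\mu^se^{2\mu}\le C\mu^{s-u}(M/\delta)^2$. In both cases (2.2) gives the bound on $k_*$. ∎

## 3 Backward Heat Equations

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, let $\mathcal X=\mathcal Y=L^2(\Omega)^m$, and let $q$ be a constant diagonal matrix with positive entries. We consider (1.5) with homogeneous Dirichlet or Neumann conditions. Any other time horizon reduces to $1$ by rescaling $q$ and $f$. The Hilbert scale is defined by

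$$A=L^2=I-q\Delta$$

with the same boundary conditions.

**Assumption 3.1**

(F1) *$f\in C^1(\mathbb R^m,\mathbb R^m)$, and $f'$ is bounded and Lipschitz.*

(F2) *$|f'(\zeta)\zeta-f(\zeta)|=o(|\zeta|)$ as $|\zeta|\to\infty$.*

By (F1), problem (1.5) has a unique mild solution $v\in C([0,1];\mathcal X)$ for each $x\in\mathcal X$.

**Theorem 3.2** *Let Assumption 3.1 hold, let $s>-1$, and let $x^\dagger\in L^2(\Omega)^m$ and $y=F(x^\dagger)$. Then Assumption 2.1 holds with $\mu_*=1$. Consequently, for every $x_0\in L^2(\Omega)^m$, every $\tau>1$ and every step size satisfying (2.1), all conclusions of Theorem 2.4 hold.*

*The constants in (G2)–(G4) are independent of $x^\dagger$. The function $\eta$ depends on $x^\dagger$ only through a bound on $\|x^\dagger\|$.*

We prepare the proof with estimates for the linear equation

$$w'+Aw=Vw,\qquad |V(t,\xi)|\le K:=1+\sup|f'|, \tag{3.1}$$

where $V$ is a measurable matrix function. Constants below are independent of $V$ and $\mu$. For $0\le t'<t\le1$, the propagator $U(t,t')$ of (3.1) satisfies

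$$\|U(t,t')\|_{L^2\to L^2}\le e^K,\qquad \|U(t,0)z\|\le Ct^{-\sigma/2}\|z\|_{-\sigma}, \tag{3.2}$$

$$\|U(t,t')\|_{L^2\to L^\infty}+\|U(t,t')\|_{L^1\to L^2}\le C(t-t')^{-n/4}. \tag{3.3}$$

Here (3.2) follows from Duhamel's formula and Gronwall's inequality. For (3.3), recall that $e^{-tA}$ is uniformly bounded on $L^1$ and $L^\infty$ and satisfies (3.3); see [3]. In the $j$-th term of the iterated Duhamel series, one semigroup factor acts for a time at least $(t-t')/(j+1)$. That term is therefore bounded by $C(CK)^j(j+1)^{n/4}(t-t')^{-n/4}/j!$, which is summable.

**Lemma 3.3** *Let $w$ solve (3.1), let $\mu\ge1$, and put $\beta=4\pi K^2$ and*

$$E(t)=\|e^{-t(A-\mu)}Q_\mu w(0)\|+e^\mu\|e^{(1-t)(A-\mu)}P_{\mu+2\beta}w(1)\|.$$

*Then $e^{\mu t}\|w(t)\|\le C\big(E(t)+\int_0^1E\big)$ for $0\le t\le1$.*

**Proof** Let $\alpha(t)=\mu t+\beta t^2$. Fix $t$ and put $\nu=\alpha'(t)\in[\mu,\mu+2\beta]$. We solve forward above $\nu$ and backward below $\nu$:

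$$Q_\nu w(t)=e^{-tA}Q_\nu w(0)+\int_0^te^{-(t-t')A}Q_\nu (Vw)(t')\,dt',$$

$$P_\nu w(t)=e^{(1-t)A}P_\nu w(1)-\int_t^1e^{-(t-t')A}P_\nu (Vw)(t')\,dt'. \tag{3.4}$$

In both integrals, the operator acting on $Vw$ has norm at most $e^{-(t-t')\nu}$. Moreover,
$$\alpha(t)-\alpha(t')-(t-t')\nu=-\beta(t-t')^2.$$
Thus $W(t)=e^{\alpha(t)}\|w(t)\|$ satisfies

$$W(t)\le e^\beta E(t)+K\int_0^1e^{-\beta(t-t')^2}W(t')\,dt'.$$

Since $K\sqrt{\pi/\beta}=1/2$, integration gives $\int_0^1W\le2e^\beta\int_0^1E$. Inserting this on the right proves the lemma. ∎

**Proof of Theorem 3.2** Let $v,\tilde v$ be the solutions with initial values $x,\tilde x$, and put $w=v-\tilde v$ and $z=x-\tilde x$. By the mean value formula, $w$ solves an equation of the form (3.1). Let $U_x$ be the propagator for $V_x=I+f'(v)$. Then

$$F(x)-F(\tilde x)-U_x(1,0)z=\int_0^1U_x(1,t)S(t)\,dt,\qquad S:=f(v)-f(\tilde v)-f'(v)w, \tag{3.5}$$

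and pointwise $|S|\le C\min\{|w|,|w|^2\}$.

*Conditions (G1) and (G2).* By (3.2) and (3.3),
$$\|S(t)\|_{L^1}\le Ct^{-\sigma}\|z\|_{-\sigma}^2\quad(t\le\tfrac12),\qquad \|S(t)\|\le C\|z\|_{-\sigma}^2\quad(t\ge\tfrac12).$$
Use the $L^1\to L^2$ bound for $U_x(1,t)$ on the first interval and the $L^2$ bound on the second. Since $\sigma<1$, the integral in (3.5) has norm at most $C\|z\|_{-\sigma}^2$. Hence $F'(x)=U_x(1,0)$, and (G2) follows with (3.2).

*Bounds at level $\mu$.* From now on $\tilde x=x^\dagger$, and we write $b=b_\mu(x)$ and $N=N_\mu(x,p)$. Since $\rho_\mu(\lambda)^\theta e^{-t(\lambda-\mu)}\le Ct^{-\theta}$, Lemma 3.3 gives

$$\|w(t)\|\le C\,\overline w(t),\qquad \overline w(t):=t^{-\theta}e^{-\mu t}\,b . \tag{3.6}$$

Let $\hat p(t)=U_x(1,t)^*p$ and $g=\hat p(0)=F'(x)^*p$. The function $t\mapsto\hat p(1-t)$ also solves an equation of the form (3.1). Splitting the spectrum at $\mu/2$ shows that

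$$\|e^{t(A-\mu)}P_{\mu+2\beta}\,g\|\le C\big(1+\mu^{\sigma/2}e^{-\mu t/2}\big)\mu^{s/2}\|g\|_{-s}.$$

The integral of the bracket over $(0,1)$ is bounded uniformly in $\mu$. Lemma 3.3 therefore yields

$$\|\hat p(t)\|\le Ce^{\mu t}\big(1+\mu^{\sigma/2}e^{-\mu t/2}\big)N\le Ce^{\mu t}t^{-\sigma/2}N. \tag{3.7}$$

*Condition (G3).* We have
$$g=e^{-A}p+\int_0^1e^{-tA}V_x(t)^T\hat p(t)\,dt.$$
For $\lambda\ge\mu$ and $0<t\le1$,

$$(\lambda/\mu)^\gamma\rho_\mu(\lambda)^{\theta_1}e^{-t(\lambda-\mu)}\le C\,\Xi(t),\qquad \Xi(t):=\big(1+(\mu t)^{-\gamma}\big)\min\{\mu,1/t\}^{\theta_1}. \tag{3.8}$$

Since $\gamma<1$ and $\theta_1+\sigma/2<1$,

$$\Xi(1)\le2,\qquad\int_0^1\Xi\le C,\qquad \int_0^1\Xi(t)\,\mu^{\sigma/2}e^{-\mu t/2}dt\le C\mu^{\theta_1+\sigma/2-1}\le C.$$

Together with the first bound in (3.7), this proves (G3).

*Condition (G4).* Formula (3.4) at $t=0$ and (3.6) give

$$\|P_\mu z\|\le e^\mu\|w(1)\|+K\int_0^1e^{\mu t}\|w(t)\|\,dt\le Cb.$$

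*Condition (G5).* By (3.6) we may assume $b>0$. By (3.5), we must estimate $\int_0^1\langle S,\hat p\rangle\,dt$. Let $\epsilon>0$. We use three bounds:

$$\|S(t)\|\le C\overline w(t),\qquad \|S(t)\|\le C\epsilon\,\overline w(t)+C_\epsilon,\qquad \|S(t)\|\le C\mu^{n/4}\,\overline w(t)^2\quad(t\ge2/\mu). \tag{3.9}$$

The first follows from (3.6). For the second, write
$$S=[f(v)-f'(v)v]+[f'(v)\tilde v-f(\tilde v)]$$
and use (F2) and the boundedness of $\Omega$. The constant $C_\epsilon\ge1$ depends on a bound for $\|x^\dagger\|$, but not on $x$. The third follows from (3.3), since
$$\|w(t)\|_{L^\infty}\le C\mu^{n/4}\|w(t-1/\mu)\|\le C\mu^{n/4}\overline w(t).$$

Let $J$ be the set of $t\in(0,1)$ for which $t<2/\mu$ or $\mu^{-n-1}\le\overline w(t)\le\mu$. Because $(\log\overline w)'\le-\mu$,

$$|J|\le j(\mu):=\frac{2+(n+2)\log\mu}{\mu},$$

whatever the value of $b$. Outside $J$, the second or third bound in (3.9) gives $\|S\|\le C(\epsilon+C_\epsilon/\mu)\overline w$. On $J$ we use the first bound. By (3.7), $\overline w(t)\|\hat p(t)\|\le Ct^{-\theta-\sigma/2}bN$, and therefore

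$$\Big|\int_0^1\langle S,\hat p\rangle\,dt\Big|\le C\Big(\epsilon+\frac{C_\epsilon}\mu+j(\mu)^{1-\theta-\sigma/2}\Big)\,bN.$$

Taking the infimum over $\epsilon$ defines a function $\eta(\mu)$ that tends to zero. ∎

The same lemma shows that the error rate cannot be improved, for any of these nonlinearities.

**Proposition 3.4** *Let (F1) hold, and fix $x_0\in\mathcal X$ and $u,M>0$. For all sufficiently small $\delta$, every reconstruction method has worst case error at least $M(2\log(M/\delta))^{-u/2}$ on the set $\|x^\dagger-x_0\|_u\le M$.*

**Proof** Put $\mu=\log(M/\delta)$ and $\varrho=M(2\mu)^{-u/2}$. By Weyl's law, $P_{2\mu}$ has larger rank than $P_{\mu+2\beta}$ if $\mu$ is large. The Borsuk–Ulam theorem gives $d\in\mathcal R(P_{2\mu})$ with $\|d\|=\varrho$ and

$$P_{\mu+2\beta}\big(F(x_0+d)-F(x_0-d)\big)=0.$$

Then $\|d\|_u\le M$. By Lemma 3.3 at $t=1$,
$$\|F(x_0+d)-F(x_0-d)\|\le Ce^{-\mu}\varrho\le\delta$$
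for small $\delta$. The data $F(x_0+d)$ are thus admissible for both $x_0\pm d$, and the error is at least $\varrho$ for one of them. ∎

**Remark 3.5** Theorem 3.2 requires the complete final state and a nonlinearity that does not involve $\nabla v$. It does not cover the endpoint $s=-1$ used in the computations of [6]. The constants in (2.5) furnished by the proof grow very rapidly with $K$.

## 4 Examples

**Example 4.1** *Reaction–diffusion models.* For $m=1$, condition (F2) holds whenever $f'$ has finite limits at $\pm\infty$. For any $m$, it holds if $f$ is affine outside a bounded set. It fails for $f(\zeta)=\sin\zeta$.

Now let $f_0\in C^2(\mathbb R^m,\mathbb R^m)$ be arbitrary, and suppose that the true trajectory is known to satisfy $|v^\dagger|\le B$. Multiply $f_0$ by a smooth compactly supported function that equals $1$ for $|\zeta|\le B$. The resulting $f$ satisfies Assumption 3.1 and produces the same exact data. Landweber iteration for this cut-off model therefore converges to $x^\dagger$ from every initial guess. For the Allen–Cahn nonlinearity $f_0(\zeta)=c(\zeta-\zeta^3)$, with any $c>0$ and $|x^\dagger|\le1$, the maximum principle supplies $B=1$.

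**Example 4.2** *Failure of the classical conditions.* Let $\Omega=(0,\pi)$ with Neumann conditions, $m=q=1$ and $x^\dagger=0$. Let $f$ be smooth and compactly supported, with $f(\zeta)=\zeta^2$ for $|\zeta|\le1$. Theorem 3.2 applies.

For $x=\epsilon\cos j\xi$ with small $\epsilon>0$, comparison gives $|v|\le2\epsilon$, and hence
$$|v-\epsilon e^{-j^2t}\cos j\xi|\le4\epsilon^2.$$
Integrating the equation, we obtain, with an absolute $c>0$,

$$\int_\Omega F(x)\,d\xi=\int_0^1\!\!\int_\Omega v^2\,d\xi\,dt\ge c\,\epsilon^2j^{-2},\qquad\text{whereas}\qquad\|F'(0)x\|\le2\epsilon e^{-j^2}.$$

With $\epsilon=e^{-j}$, the elements $x$ tend to zero in every $\mathcal X_r$, while $\|F(x)\|/\|F'(0)x\|\to\infty$. Thus (1.4) fails in every $\mathcal X_r$-neighborhood of $x^\dagger$, for every $\eta<1$. So does $F'(x)=R_xF'(0)$ with uniformly bounded $R_x$.

For fixed $j$ and $\epsilon\to0$, the coefficient of $\cos2j\xi$ in $F(x)$ is

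$$\epsilon^2\,\frac{e^{-2j^2}-e^{-4j^2}}{4j^2}+O(\epsilon^3).$$

A factorization $F'(x)=F'(0)R_x$ with $\|R_x-I\|_{\mathcal X_r\to\mathcal X_r}\le C\|x\|_r$, for some $r\ge0$, would bound this coefficient by $C\epsilon^2j^{2r}e^{-4j^2}$. Hence that condition fails as well.

**Example 4.3** *A semilinear Cauchy problem.* Let $\Omega$ be a bounded Lipschitz domain, and let $f\in C^1(\mathbb R)$ have a nonnegative, bounded and Lipschitz derivative. In the cylinder $D=(0,1)\times\Omega$ consider

$$\partial_t^2v+\Delta v=f(v),\qquad v|_{\partial\Omega}=0,\qquad v(0)=x,\qquad\partial_tv(1)=0,$$

and set $F(x)=v(1)$ on $\mathcal X=\mathcal Y=L^2(\Omega)$. Take $A=L^2=(I-\Delta)^{1/2}$ with Dirichlet conditions, and $K=1+\sup f'$. We show that Assumption 2.1 holds for all $s>-1$ and all $x^\dagger$, with $\mu_*=4K$. Thus Theorem 2.4 applies, and (F2) is not needed.

Put $T(t)=\cosh((1-t)A)(\cosh A)^{-1}$. The function $v-T(\cdot)x$ is the unique $H^1(D)$ solution of a strongly monotone problem. Define $w,z,S$ as in (3.5), and let $\hat p$ solve the equation linearized at $v$ with $\hat p(0)=0$ and $\partial_t\hat p(1)=p$. The energy estimate gives
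$$\|w\|_{L^2(D)}+\|w(1)\|\le C\|z\|_{-1},\qquad\|\hat p\|_{L^2(D)}\le C\|p\|.$$
With $g=\partial_t\hat p(0)$, Green's identity gives

$$\langle F(x)-F(\tilde x),p\rangle-\langle z,g\rangle=-\int_DS\hat p. \tag{4.1}$$

Since $f'\ge0$, the functions $|w|$ and $|\hat p|$ are subharmonic. This persists under extension by zero across homogeneous Dirichlet boundaries and even reflection across homogeneous Neumann boundaries. The mean value inequality therefore bounds $|w|$ for $t\ge1/2$, and $|\hat p|$ for $t\le1/2$, by multiples of their $L^2(D)$ norms. As $|S|\le Cw^2$, the right side of (4.1) is at most $C\|z\|_{-1}^2\|p\|$ in modulus. This proves (G1) and (G2), with $F'(x)^*p=g$.

Now let $\tilde x=x^\dagger$. Both $w$ and $\hat p$ solve equations of the form $w''-A^2w=Vw$ with $|V|\le K$. On $\mathcal R(Q_\mu)$ we use the Green function

$$\frac{\sinh(\min\{t,t'\}A)\,\cosh((1-\max\{t,t'\})A)}{A\cosh A},$$

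whose norm is at most $e^{-\mu|t-t'|}/\mu$. On $\mathcal R(P_\mu)$ we solve the Cauchy problem, from $t=1$ for $w$ and from $t=0$ for $\hat p$, using $\|A^{-1}\sinh(tA)P_\mu\|\le e^{\mu t}/\mu$. With $b,N$ as before, this gives

$$e^{\mu t}\|w(t)\|\le Ct^{-\theta}b+\frac{2K}\mu\int_0^1e^{\mu t'}\|w(t')\|\,dt',$$

$$e^{-\mu t}\|\hat p(t)\|\le\frac{e^{-\mu}\|p\|+\|P_\mu g\|}\mu+\frac{2K}\mu\int_0^1e^{-\mu t'}\|\hat p(t')\|\,dt'.$$

For $\mu\ge4K$, the integrals are absorbed after integration in $t$. Since $\|P_\mu g\|\le\mu^{\sigma/2}N$, we obtain

$$\|w(t)\|\le Ct^{-\theta}e^{-\mu t}b,\qquad\|\hat p(t)\|\le C\mu^{-1/2}e^{\mu t}N.$$

The Cauchy representation of $P_\mu w(0)$ now gives (G4). Condition (G3) follows from (3.8), from $0\le T(t)\le2e^{-tA}$, and from
$$g=T(1)p-\int_0^1T(t)(V\hat p)(t)\,dt.$$
Finally, (4.1) and $|S|\le2K|w|$ give (G5) with $\eta(\mu)=C\mu^{-1/2}$.

## Appendix

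We write
$$x_k=x_k^\delta,\qquad z_k=x_k-x^\dagger,\qquad r_k=F(x_k)-y^\delta,\qquad g_k=F'(x_k)^*r_k,\qquad d_k=-\omega A^{-s}g_k.$$
The assumptions of Proposition 2.3 are in force.

**Lemma A.1** *The iteration is well defined, and $\|r_{k+1}\|^2\le\|r_k\|^2-\omega\|g_k\|_{-s}^2$.*

**Proof** By (G3) with $\gamma=\sigma$, we have $d_k\in\mathcal X$. Also, $\|d_k\|_{-\sigma}\le\|d_k\|_s=\omega\|g_k\|_{-s}$. Hence (G2) gives

$$\|r_{k+1}\|^2\le\|r_k\|^2-\omega\big(2-\omega(\overline m^2+\ell\|r_k\|)\big)\|g_k\|_{-s}^2.$$

The assertion follows by induction from (2.1). ∎

Let $\mu_0\ge\max\{\mu_*,u+1\}$ be so large that $\overline m^{-2}\mu e^{-2\mu}\le1$ for $\mu\ge\mu_0$. Define the levels by

$$\mu_{k+1}-\mu_k=\omega\,\mu_{k+1}^{-s}e^{-2\mu_{k+1}}. \tag{A.1}$$

The right side decreases in $\mu_{k+1}$, so $\mu_{k+1}>\mu_k$ is uniquely determined. Since $\omega\le\overline m^{-2}$, the increment $h=\mu_{k+1}-\mu_k$ is at most $1$. The function $t(\mu)=\mu^se^{2\mu}$ has logarithmic derivative at least $1$. Therefore

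$$t(\mu_{k+1})-t(\mu_k)\ge t(\mu_{k+1})(1-e^{-h})\ge t(\mu_{k+1})h/2=\omega/2,$$

which proves (2.2).

Put $\Theta(\lambda)=\lambda^{-s}\varphi(\lambda)^2$ and $c_0=(1-1/\tau)/2$. For $\varepsilon\in(0,1]$ define

$$\psi_\mu(\lambda)=\int_\mu^\lambda\rho_\nu(\lambda)^{-2\theta}\,d\nu,\qquad \chi_\mu(\lambda)=\begin{cases}\lambda^s\Theta(\mu),&\lambda<\mu,\\ \varphi(\lambda)^2\big(1+\varepsilon\psi_\mu(\lambda)\big),&\lambda\ge\mu.\end{cases}$$

Since $\theta>1/2$, we have $0\le\psi_\mu(\lambda)\le2/(2\theta-1)$ for $\lambda\ge\mu$. The Lyapunov function is

$$\Psi(\mu,x)=\|\chi_\mu(A)^{1/2}(x-x^\dagger)\|^2+c_0\,\varphi(\mu)^2e^{2\mu}\|F(x)-y^\delta\|^2.$$

**Lemma A.2** *The numbers $\varepsilon$ and $\mu_0$ can be chosen, independently of $x_0,\omega,\delta,\varphi$, such that*
$$\Psi(\mu_{k+1},x_{k+1})\le\Psi(\mu_k,x_k),\qquad 0\le k<k_*.$$

**Proof** In this proof, $C$ is also independent of $\varepsilon$ and $\mu_0$. Fix $k<k_*$, put $\mu=\mu_{k+1}$ and $h=\mu-\mu_k$, and drop the index $k$ from $x,z,r,g,d$. Inductively, $\varphi(A)z\in\mathcal X$. Write $N=N_\mu(x,r)$ and

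$$H=\|\varphi(A)\rho_\mu(A)^{-\theta}Q_\mu z\|,\qquad R=\varphi(\mu)e^\mu\|r\|,$$

$$G=\varphi(\mu)e^{2\mu}\mu^{s/2}\|g\|_{-s},\qquad Z=R+G.$$

From (A.1) and $\delta\le\|r\|/\tau$ we obtain

$$hZ=\omega\mu^{-s}\varphi(\mu)N,\qquad hR^2=\omega\Theta(\mu)\|r\|^2,\qquad\varphi(\mu)b_\mu(x)\le H+2R. \tag{A.2}$$

*Step 1: raising the level.* If $\lambda\ge\mu$ and $\mu_k\le\nu\le\mu$, then $\rho_\nu(\lambda)\le2\rho_\mu(\lambda)$. Hence

$$\chi_\mu(\lambda)-\chi_{\mu_k}(\lambda)\le-\tfrac14\varepsilon h\,\varphi(\lambda)^2\rho_\mu(\lambda)^{-2\theta}.$$

If $\lambda<\mu$, then
$$\chi_{\mu_k}(\lambda)\ge\lambda^s\Theta(\max\{\lambda,\mu_k\})\ge\lambda^s\Theta(\mu)(1-h/\mu)^{u+1}.$$
Since $(\lambda/\mu)^s\le\mu^\sigma$, this gives

$$\chi_\mu(\lambda)-\chi_{\mu_k}(\lambda)\le(u+1)h\,\mu^{\sigma-1}\varphi(\mu)^2.$$

Also, $\mu\ge u+1$ implies
$$\varphi(\mu_k)^2e^{2\mu_k}\ge(1-h/\mu)^{u+1}e^{-2h}\varphi(\mu)^2e^{2\mu}\ge(1-3h)\varphi(\mu)^2e^{2\mu}.$$
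Estimating $P_\mu z$ by (G4) and (A.2), we conclude that

$$\Psi(\mu,x)-\Psi(\mu_k,x)\le h\Big(-\frac\varepsilon4H^2+C\mu^{\sigma-1}(H+R)^2+3c_0R^2\Big). \tag{A.3}$$

*Step 2: the term linear in $d$.* For $\lambda\ge\mu$ put
$$\kappa(\lambda)=\Theta(\lambda)(1+\varepsilon\psi_\mu(\lambda))-\Theta(\mu).$$
Then, in the sense of quadratic forms,

$$\langle\chi_\mu(A)z,d\rangle=-\omega\Theta(\mu)\langle z,g\rangle-\omega\langle\kappa(A)Q_\mu z,g\rangle.$$

We have $\langle z,g\rangle=\langle F'(x)z,r\rangle$ and $\langle F(x)-y,r\rangle\ge2c_0\|r\|^2$. Thus (G5) and (A.2) give

$$\omega\Theta(\mu)\langle z,g\rangle\ge2c_0hR^2-\eta(\mu)\,h(H+2R)Z. \tag{A.4}$$

Let $\gamma=\max\{0,u/2-s\}$, which is less than $1$ because $u<2+2s$. For $\lambda\ge\mu$, the properties of $\varphi$ imply

$$\max\{\Theta(\lambda),\Theta(\mu)\}\le\varphi(\lambda)\varphi(\mu)\mu^{-s}(\lambda/\mu)^\gamma,\qquad\Big|\log\frac{\Theta(\lambda)}{\Theta(\mu)}\Big|\le(u+|s|)\frac{\lambda-\mu}\mu.$$

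Moreover, $\min\{1,(\lambda-\mu)/\mu\}\le(\rho_\mu(\lambda)/\mu)^{\theta_1-\theta}$ and $\rho_\mu\ge1$. Consequently,

$$|\kappa(\lambda)|\le C(\varepsilon+\mu^{\theta-\theta_1})\,\varphi(\mu)\mu^{-s}\,\big[\varphi(\lambda)\rho_\mu(\lambda)^{-\theta}\big]\big[(\lambda/\mu)^\gamma\rho_\mu(\lambda)^{\theta_1}\big].$$

The Cauchy–Schwarz inequality, (G3) and (A.2) yield

$$\omega|\langle\kappa(A)Q_\mu z,g\rangle|\le C(\varepsilon+\mu^{\theta-\theta_1})\,hHZ. \tag{A.5}$$

*Step 3: the remaining terms.* We have
$$\|\chi_\mu(A)^{1/2}P_\mu d\|^2\le\Theta(\mu)\omega^2\|g\|_{-s}^2=h^2G^2,$$
and, by (G3),
$$\|\varphi(A)Q_\mu d\|\le\omega\varphi(\mu)\mu^{-s}\|(A/\mu)^\gamma Q_\mu g\|\le ChZ.$$
In particular $\varphi(A)z_{k+1}\in\mathcal X$. Together with Lemma A.1, we get

$$\|\chi_\mu(A)^{1/2}d\|^2\le Ch^2Z^2,\qquad c_0\varphi(\mu)^2e^{2\mu}\big(\|r_{k+1}\|^2-\|r\|^2\big)\le-c_0hG^2. \tag{A.6}$$

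*Step 4: choice of the parameters.* Combining (A.3)–(A.6) and using $R^2+G^2\ge Z^2/2$ gives

$$\frac{\Psi(\mu,x_{k+1})-\Psi(\mu_k,x_k)}h\le-\frac\varepsilon4H^2-\frac{c_0}2Z^2+C_1\varepsilon HZ+C_1\tilde\eta(\mu)(H^2+Z^2),$$

where
$$\tilde\eta(\mu)=\eta(\mu)+\mu^{\theta-\theta_1}+\mu^{\sigma-1}+\mu e^{-2\mu}\to0\qquad(\mu\to\infty).$$
Now $C_1\varepsilon HZ\le\frac\varepsilon8H^2+2C_1^2\varepsilon Z^2$. First choose $\varepsilon$ with $2C_1^2\varepsilon\le c_0/4$. Then choose $\mu_0$ with $C_1\tilde\eta(\mu)\le\min\{\varepsilon/8,c_0/4\}$ for all $\mu\ge\mu_0$. The right side is then nonpositive. ∎

**Proof of Proposition 2.3** It remains to show (2.3) and (2.4), and we may assume $k_*>0$. Then $\|r_0\|\le\overline m\|z_0\|+\|r_0\|/\tau$, so that $\Psi(\mu_0,x_0)\le CM^2$. By Lemma A.2,

$$\|\varphi(A)Q_{\mu_k}z_k\|+\varphi(\mu_k)e^{\mu_k}\|r_k\|\le CM,\qquad0\le k\le k_*. \tag{A.7}$$

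For $k<k_*$, this implies $\varphi(\mu_k)e^{\mu_k}\delta\le CM$. The same holds at a finite $k_*$, because $\mu_{k_*}\le\mu_{k_*-1}+1$. Hence $\varphi(\mu_k)b_{\mu_k}(x_k)\le CM$ for all $k\le k_*$, and (G4) gives

$$\|\varphi(A)P_{\mu_k}z_k\|\le\varphi(\mu_k)\|P_{\mu_k}z_k\|\le CM.$$

Together with (A.7), this proves (2.3) and (2.4). ∎

## References

[1] S. Alinhac. The null condition for quasilinear wave equations in two space dimensions I. *Invent. Math.*, 145:597–618, 2001.

[2] N. Bansal and A. Gupta. Potential-function proofs for gradient methods. *Theory Comput.*, 15(4):1–32, 2019.

[3] E. B. Davies. *Heat Kernels and Spectral Theory.* Cambridge University Press, 1989.

[4] M. V. de Hoop, L. Qiu, and O. Scherzer. Local analysis of inverse problems: Hölder stability and iterative reconstruction. *Inverse Problems*, 28:045001, 2012.

[5] P. Deuflhard, H. W. Engl, and O. Scherzer. A convergence analysis of iterative methods for the solution of nonlinear ill-posed problems under affinely invariant conditions. *Inverse Problems*, 14:1081–1106, 1998.

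[6] H. Egger and A. Neubauer. Preconditioning Landweber iteration in Hilbert scales. *Numer. Math.*, 101:643–662, 2005. Numbering refers to the preprint of September 2004.

[7] J. Gao, X. Lu, and L. Tian. Anderson-accelerated Landweber iteration with regularization guarantees for nonlinear ill-posed problems. arXiv:2611.33677, 2026.

[8] M. Hanke, A. Neubauer, and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.*, 72:21–37, 1995.

[9] D. N. Hào, N. V. Duc, and N. V. Thang. Backward semi-linear parabolic equations with time-dependent coefficients and local Lipschitz source. *Inverse Problems*, 34:055010, 2018.

[10] B. Kaltenbacher. Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance. arXiv:2209.12596, 2022.

[11] S. Kindermann. Convergence of the gradient method for ill-posed problems. arXiv:1606.00274, 2016.

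[12] M. V. Klibanov. Carleman weight functions for solving ill-posed Cauchy problems for quasilinear PDEs. *Inverse Problems*, 31:125007, 2015.

[13] M. Lees and M. H. Protter. Unique continuation for parabolic differential equations and inequalities. *Duke Math. J.*, 28:369–382, 1961.

[14] F.-X. Le Dimet and O. Talagrand. Variational algorithms for analysis and assimilation of meteorological observations: theoretical aspects. *Tellus A*, 38:97–110, 1986.

[15] P. Mathé and B. Hofmann. How general are general source conditions? *Inverse Problems*, 24:015009, 2008.

[16] P. T. Nam. An approximate solution for nonlinear backward parabolic equations. *J. Math. Anal. Appl.*, 367:337–349, 2010.

[17] A. Neubauer. On Landweber iteration for nonlinear ill-posed problems in Hilbert scales. *Numer. Math.*, 85:309–328, 2000.
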